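# Completing a Low Rank Game from a Few α-Rank Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

α-rank turns a payoff matrix into one score per agent. In a low-rank game it can be computed by first completing the matrix from a few entries. This paper asks how much of the matrix the scores retain, and finds an exact exchange rate: **an α-rank vector is worth one spanning tree of payoff differences.** For any rank, any observed entries and any $m$ distinct finite values of α, the $m$ vectors remove as many degrees of freedom from a generic game as the best $m$ trees would. We then prove two global results. Almost every zero-sum game with $n$ agents and rank $r\le n-2$ is uniquely determined by its α-rank vectors, with no entries at all, once $m(n-1)$ exceeds the number of parameters. In particular, $r$ vectors suffice. Conversely, in almost every game, a set of entries determines the score of even one agent only if it determines every payoff difference.

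## 1. Introduction

α-rank (Omidshafiei et al., 2019) evaluates agents whose wins and losses may be cyclic. It builds a Markov chain from their payoffs and reports the invariant distribution, often for several values of the selection intensity α. Payoffs are expensive to measure. Du et al. (2021) therefore proposed to complete a low-rank payoff matrix from a sample and rank the completed game. For incoherent, well-conditioned matrices of small rank $r$, they obtain the exact α-rank from $O(nr\log n)$ entries.

This approach recovers on the order of $nr$ parameters in order to report $n$ scores, which suggests that ranking discards most of what was recovered. If so, one could hope to find the exact scores from entries that leave the matrix undetermined. One could also hope to publish a few score vectors without disclosing the payoffs.

In this paper, we ask: *how many payoff entries is an α-rank vector worth, and which ones?* We make three contributions.

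First, $m$ vectors are worth exactly the best $m$ spanning trees, whatever entries are already known (Theorem 1).

Second, if those trees determine the game locally and each of their edges is redundant, the vectors determine it uniquely (Theorems 2 and 3). For example, α-rank at any two intensities determines all 499,500 pairwise payoffs of almost every rank-two zero-sum game with 1000 agents.

Third, exact evaluation of a single agent needs the same entries as recovery of all payoff differences (Theorem 4). So the reduction to completion loses nothing on any sampling pattern.

## 2. Related work

**Evaluation from incomplete data.** Rowland et al. (2019) bound the number of matches needed to estimate α-rank, and Rashid et al. (2021) select matches by information gain. The closest result is Proposition 1 of Du et al. (2021), a sufficient condition for exact evaluation. Maiti & Dey (2016) show that finding the Markov winners of an unrestricted tournament requires all pairs in the worst case. Theorem 4 gives a necessary and sufficient condition at finite α, for every rank and almost every game.

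**Inverting an invariant distribution.** Kumar et al. (2015), Maystre & Grossglauser (2017) and Negahban et al. (2017) recover one weight per state from stationary or traffic data. We recover an intransitive pairwise structure. For analytic models with $d$ parameters, Sontag (2002) shows that $2d+1$ generic experiments distinguish whatever can be distinguished. That result does not say which parameters are distinguishable, and it does not cover prescribed intensities. We know of no earlier identifiability result for low-rank games from α-rank.

**Completion and rigidity.** Jacobian ranks and stress matrices were brought to matrix completion by Singer & Cucuringu (2010) and developed by Király et al. (2015). The antisymmetric case corresponds to the hyperconnectivity of Kalai (1985), whose cone construction we use. Our redundancy condition resembles that of Hendrickson (1992), and extracting forests from a determinant follows Edmonds (1967) and Whiteley (1988). Our global results use a theorem of Ax (1971), applied in the spirit of Zilber (2002).

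## 3. Methodology

### 3.1. Preliminaries

**Games and α-rank.** There are $n\ge3$ agents with payoff matrix $M$. Put $A=M-M^\top$. We identify antisymmetric matrices with $\mathbb R^E$, where $E$ is the set of pairs $i<j$. Fix a population size $p\ge2$ and let

$$\rho(x)=\frac{1-e^{-x}}{1-e^{-px}}=\Big(\sum_{k=0}^{p-1}e^{-kx}\Big)^{-1}.$$

For $B\in\mathbb R^E$, consider the chain that moves from $i$ to $j\neq i$ with probability $\rho(B_{ji})/(n-1)$. Its invariant distribution $\pi=\pi(B)$ solves

$$\sum_{j\ne i}\big[\pi_j\rho(B_{ij})-\pi_i\rho(-B_{ij})\big]=0\qquad(i\in[n]).\tag{1}$$

The α-rank vector is $\pi(\alpha A)$. Throughout, $\alpha_1>\dots>\alpha_m>0$ are arbitrary known real numbers, and

$$\Pi(B)=\big(\pi(\alpha_1B),\dots,\pi(\alpha_mB)\big).$$

We write $M^\Omega$ for the entries in $\Omega\subseteq[n]\times[n]$, and $A^F$ for the differences on $F\subseteq E$. Let $\mathcal F_m$ be the family of unions of $m$ forests.

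**Low-rank models.** We consider two models, each with parameter $\theta=(U,V)$.

- The *general model* has $M=UV^\top$ with $U,V\in\mathbb R^{n\times r}$ and $r\ge1$.
- The *zero-sum model* has $M=UV^\top-VU^\top$ with $U,V\in\mathbb R^{n\times r/2}$ and $r\ge2$ even. Here $A=2M$.

These describe all matrices, and all antisymmetric matrices, of rank at most $r$. "Almost every" refers to Lebesgue measure on $\theta$. Statements apply to both models unless one is named.

**Identifiability.** Let $\Phi,\Psi$ be analytic functions of $\theta$. Write $\operatorname{rk}\Phi$ for the maximum rank of the Jacobian $\partial\Phi$. It is attained almost everywhere and counts the degrees of freedom that $\Phi$ fixes.

We say that $\Phi$ *locally determines* $\Psi$ if $\operatorname{rk}(\Phi,\Psi)=\operatorname{rk}\Phi$. By the constant rank theorem, $\Psi$ is then a function of $\Phi$ near almost every $\theta$. Otherwise almost every $\theta$ lies on a curve along which $\Phi$ is constant and $\Psi$ varies.

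We say that $\Phi$ *determines* $\Psi$ at $\theta$ if $\Phi(\theta')=\Phi(\theta)$ implies $\Psi(\theta')=\Psi(\theta)$ for **every** $\theta'$, including distant and degenerate ones.

### 3.2. Algorithms

**Algorithm 1: filling in a forest.** The input is $\pi(\alpha A)$ and the values of $A$ outside a forest.

1. Choose an agent $i$ with exactly one unknown difference $A_{ij}$.
2. Solve equation (1) at $i$, with $B=\alpha A$, for that difference.
3. Repeat until no unknown remains.

**Algorithm 2: fitting noisy scores.** The input is an estimate $\widehat\Pi$ of $\Pi(A)$, a rank $r$ and a bound $M_{\max}$. Among antisymmetric matrices of rank at most $r$ with entries in $[-M_{\max},M_{\max}]$, return a minimizer $\overline M$ of $\|\Pi(2\overline M)-\widehat\Pi\|_\infty$. This is a nonconvex problem, and we make no claim about its running time.

## 4. Theoretical Analysis

We begin with a simple case that shows why trees appear. The remaining proofs are in Appendix B.

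**Proposition 1** (Missing forest)**.** *Algorithm 1 recovers $A$ for every game.*

*Proof.* A forest with an edge has a leaf $i$. The term of (1) containing its unknown difference is strictly increasing in that difference, so the solution is unique. ∎

With several vectors or a rank constraint, the equations no longer separate. The exchange rate nevertheless stays the same.

**Theorem 1** (Exchange rate)**.** *For every $\Omega$,*

$$\operatorname{rk}\big(M^\Omega,\Pi(A)\big)=\max_{F\in\mathcal F_m}\operatorname{rk}\big(M^\Omega,A^F\big).$$

**Remark.** Each new intensity supplies a fresh tree, placed wherever it is most useful. For unrestricted zero-sum games, $m$ vectors locally determine the unplayed pairs exactly when those pairs form a union of $m$ forests.

**Theorem 2** (Unique recovery)**.** *Suppose there is $F\in\mathcal F_m$ such that $(M^\Omega,A^{F\setminus\{e\}})$ locally determines $A$ for every $e\in E$. Then $(M^\Omega,\Pi(A))$ determines $A$ at almost every $\theta$.*

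**Remark.** The hypothesis concerns only Jacobian ranks of an ordinary completion problem. It involves neither $p$ nor the values of the intensities.

**Theorem 3** (No observed entries)**.** *In the zero-sum model, let $n\ge r+2$ and $d=nr-r(r+1)/2$.*

1. *If $m(n-1)<d$, almost every game shares its $m$ α-rank vectors with a continuum of games of rank at most $r$.*
2. *If $m(n-1)\ge d$, the vectors locally determine $M$.*
3. *If $m(n-1)>d$, they determine almost every $M$. Moreover, for almost every $M$ and any $M_{\max}\ge\|M\|_{\max}$, there is $C<\infty$ such that, for all $\widehat\Pi$, Algorithm 2 satisfies*
$$\|\overline M-M\|_{\max}\le C\,\|\widehat\Pi-\Pi(A)\|_\infty .$$

**Remark.** Thus $r$ vectors suffice, and $r-1$ do not when $n>\binom r2+1$. In the general model, the same identifiability statements hold for $A$ with $r$ replaced by $2r$.

We now return to the forward problem of computing scores from entries.

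**Theorem 4** (Completion is necessary)**.** *Fix $0<\alpha<\infty$. For almost every $\theta$, the following are equivalent for every $\Omega$ and every agent $i$:*

1. *$M^\Omega$ determines the score $\pi_i(\alpha A)$.*
2. *$M^\Omega$ determines the vector $\pi(\alpha A)$.*
3. *$M^\Omega$ determines $A$.*

**Remark.** In the setting of Theorem 3, certifying one exact score therefore takes $d$ entries, even if they are chosen adaptively. The $d$ entries above the diagonal in the first $r$ rows attain this bound, since the leading $r\times r$ block is almost always invertible.

## 5. Examples

The following are calculations; no numerical experiments were run.

**Three agents.** Let $p=2$, $\alpha=1$, $A_{12}=0$ and $\pi=(\frac12,\frac14,\frac14)$. Equation (1) at agent 1 gives $\rho(A_{13})=5/6$, and at agent 2 it gives $\rho(A_{23})=1/4$. Algorithm 1 returns $A_{13}=\log5$ and $A_{23}=-\log3$.

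**Benchmark sizes.** Table 1 applies Theorem 3 to sizes used by Du et al. (2021). It describes generic games of these sizes, and the benchmarks themselves need not be generic.

*Table 1. Least number of α-rank vectors that determine a generic zero-sum game.*

| Size taken from | $n$ | $r$ | $d$ | Vectors |
|---|---|---|---|---|
| Disc game | 1000 | 2 | 1,997 | 2 |
| Bern(100) | 100 | 10 | 945 | 10 |
| AlphaStar approximation | 888 | 30 | 26,175 | 30 |
| Blotto | 1001 | 50 | 48,775 | 49 |

**Exceptional cases.** Let $M_{ij}=t\sin(\varphi_i-\varphi_j)$, with angles equally spaced around the circle. By symmetry, α-rank is uniform for all $t$ and α, so Theorem 3 cannot hold for every game. Theorem 4 needs finite α: at $\alpha=\infty$, the $n-1$ differences showing that one agent beats all others already fix every score.

## 6. Discussions

At finite intensity, exact scores retain a great deal of a low-rank game. Each vector carries a spanning tree of information, and $r$ vectors identify a generic zero-sum game of rank $r$.

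These results concern identifiability. Theorem 4 does not rule out cheaper approximate evaluation. The constant in Theorem 3 depends on the game and the parameters, and we do not bound it. An efficient recovery algorithm remains open, as does global uniqueness when $m(n-1)=d$ or when there is no rank constraint.

## Appendix A. Tools and notation

**Ax's theorem** (Ax, 1971, Theorem 3). Let $f_1,\dots,f_N$ be real analytic germs at a point, linearly independent over $\mathbb Q$ modulo constants. Then

$$\operatorname{trdeg}_{\mathbb R}\mathbb R(f_1,\dots,f_N,e^{f_1},\dots,e^{f_N})\ge N+\operatorname{rank}\partial f,$$

where the rank is taken over the fraction field of germs.

**Nash-Williams' theorem** (1964). A graph is a union of $m$ forests if and only if every set of $k\ge1$ vertices spans at most $m(k-1)$ edges.

**Limits of the chain.** Say that $i$ *beats* $j$ if $B_{ij}>0$. Suppose $B$ converges in $[-\infty,\infty]^E$. In the limiting chain, every pair has a positive transition in at least one direction. That chain therefore has one closed class, and $\pi(B)$ converges to its unique invariant distribution.

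**Jacobians.** Let $P_F$ be the coordinate projection $\mathbb R^E\to\mathbb R^F$, and put

$$T_\theta=\partial A(\theta)\big[\ker\partial M^\Omega(\theta)\big]\subseteq\mathbb R^E .$$

For a list $S$ of coordinates of $\Pi$, define

$$G(\theta,B)=\begin{pmatrix}\partial M^\Omega(\theta)\\ \partial S(B)\,\partial A(\theta)\end{pmatrix}.$$

The Jacobian of $(M^\Omega,S(A))$ is $G(\theta,A(\theta))$, and

$$\operatorname{rank}G(\theta,B)=\operatorname{rank}\partial M^\Omega(\theta)+\dim \partial S(B)T_\theta.\tag{2}$$

The same formula with $P_F$ in place of $\partial S(B)$ gives the Jacobian rank of $(M^\Omega,A^F)$.

## Appendix B. Proofs

### B.1. Proof of Theorem 1

The first lemma lets us choose $B$ independently of $\theta$, with no restriction on its rank.

Let $\mathcal R$ be the ring of functions $\sum_kP_k(\theta)e^{\ell_k(B)}/Z(B)$. Here the sum is finite, the $P_k$ are polynomials, the $\ell_k$ are real linear forms, and $Z$ is a nowhere vanishing linear combination of exponentials of real linear forms.

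By the Markov chain tree theorem, $\pi(B)$ is a rational function of the $e^{B_e}$ with positive denominator. So scores, their derivatives and their compositions with affine maps all belong to $\mathcal R$.

**Lemma 1** (Decoupling)**.** *If $f\in\mathcal R$ and $f(\theta,A(\theta))=0$ on a nonempty open set, then $f(\theta,B)=0$ for all $\theta,B$. Consequently, a matrix over $\mathcal R$ has the same maximum rank over pairs $(\theta,A(\theta))$ as over all pairs $(\theta,B)$.*

*Proof.* By analyticity, $f(\theta,A(\theta))=0$ everywhere. Suppose $f\ne0$, and write its numerator with distinct $\ell_k$ and nonzero $P_k$. The matrices $A(\theta)$ span $\mathbb R^E$. We can therefore choose $\theta$ with the numbers $\ell_k(A(\theta))$ distinct and all $P_k(\theta)\ne0$.

At $t\theta$, the numerator is $\sum_kP_k(t\theta)e^{t^2\ell_k(A(\theta))}$. One term dominates as $t\to\infty$, a contradiction. For the last claim, apply this to minors. ∎

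**Lemma 2** (Forests)**.**

(a) *For every $B$ and every subspace $T\subseteq\mathbb R^E$, we have $\dim\partial\Pi(B)T\le\max_{F\in\mathcal F_m}\dim P_FT$.*

(b) *For every $F\in\mathcal F_m$, there are $B_\tau\in\mathbb R^E$ and matrices $H_\tau$ such that $H_\tau\,\partial\Pi(B_\tau)\to P_F$ as $\tau\to\infty$.*

*Proof.* Let $N$ be the signed vertex–edge incidence matrix of the complete graph, and let $Q$ be the generator with rates $Q_{ij}=\rho(B_{ji})$. Differentiating (1) gives

$$Q^\top\partial\pi(B)=-N\operatorname{diag}c(B),\qquad c_{ij}(B)=\pi_j\rho'(B_{ij})+\pi_i\rho'(-B_{ij})>0.$$

The columns of $\partial\pi$ sum to zero, and $Q^\top$ is injective on such vectors. Hence $\partial\Pi(B)$ has the same kernel and row space as the matrix $R(B)$ obtained by stacking the $m$ blocks $N\operatorname{diag}c(\alpha_lB)$.

(a) Let the columns of $X$ be a basis of $T$, and take a nonzero $k\times k$ minor of $R(B)X$. By Cauchy–Binet, there is a set $F$ of $k$ edges such that the rows of $X$ indexed by $F$ are independent and $R(B)$ has a nonzero minor on the columns $F$. Laplace expansion along the blocks partitions $F$ into $m$ sets of independent columns of $N$. These sets are forests.

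(b) Partition $F$ into forests $F_1,\dots,F_m$. Put $h_e=l$ on $F_l$ and $h_e=m+1$ outside $F$. Let $B_\tau$ have absolute values $\tau h_e$ and the signs of a strongly connected tournament. Each $\pi(\alpha_lB_\tau)$ then has a strictly positive limit. Since $\rho'(x)\sim e^{-x}$ and $\rho'(-x)=O(e^{-x})$ as $x\to\infty$,

$$c_e(\alpha_lB_\tau)=\Theta(e^{-\tau\alpha_lh_e}).$$

For $e\in F_l$, choose $\lambda_e\in\mathbb R^n$ so that $\lambda_e^\top N$ is $1$ at $e$ and $0$ on the rest of $F_l$. Let $Y_\tau$ be the $F\times E$ matrix with rows $\lambda_e^\top N\operatorname{diag}c(\alpha_lB_\tau)$. These rows lie in the row space of $\partial\Pi(B_\tau)$.

Each term of a maximal minor of $Y_\tau$ corresponds to an injection $\sigma:F\to E$. It is either zero or of order $e^{-\tau w(\sigma)}$, where, with $\alpha_{m+1}=0$,

$$w(\sigma)=\sum_{e\in F}\alpha_{h_e}h_{\sigma(e)}=\sum_{k=1}^m(\alpha_k-\alpha_{k+1})\sum_{e:\,h_e\le k}h_{\sigma(e)}.$$

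Each inner sum is smallest exactly when $\sigma$ maps $\{e:h_e\le k\}$ onto itself. The minimizers of $w$ are thus the injections that preserve every $F_l$. Among them, only the identity gives a nonzero term.

So the determinant of the submatrix $Y_\tau^F$ on the columns $F$ dominates every other maximal minor. Cramer's rule gives $(Y_\tau^F)^{-1}Y_\tau\to P_F$. ∎

*Proof of Theorem 1.* Take $S=\Pi$. Equation (2) and Lemma 2(a) give the upper bound.

For the lower bound, fix $F\in\mathcal F_m$ and a point $\theta$ attaining $\operatorname{rk}(M^\Omega,A^F)$. By Lemma 2(b), $\dim\partial\Pi(B_\tau)T_\theta\ge\dim P_FT_\theta$ for large $\tau$. Hence $\operatorname{rank}G(\theta,B_\tau)\ge\operatorname{rk}(M^\Omega,A^F)$, and Lemma 1 completes the proof. ∎

### B.2. The symmetries of one score

**Lemma 3.** *Fix an agent $i$.*

(a) *If $\partial\pi_i(B)\kappa=0$ for all $B$, then $\kappa=0$.*

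(b) *If an affine map $\phi$ satisfies $\pi_i(\phi(B))=\pi_i(B)$ for all $B$, then $\phi$ is a relabelling of the agents that fixes $i$.*

*Proof.* For $B$ with no zero coordinate, put $\chi(B)=\lim_{\tau\to\infty}\pi_i(\tau B)$. This is constant on each orthant.

Given an edge $e$, choose three agents that include $i$ and both ends of $e$. Let them form a cycle and beat everyone else, so that $\chi=1/3$. Reversing $e$ makes $\chi$ equal to $0$ or $1$. Thus $\chi$ jumps across an open piece of every hyperplane $\{B_e=0\}$.

(a) The hypothesis makes $\pi_i$, and hence $\chi$, constant in direction $\kappa$. If $\kappa_e\neq0$, a short segment in that direction crosses the jump at $B_e=0$, which is impossible.

(b) Write $\phi(B)=LB+b$. By (a), $L$ is invertible. Taking limits gives $\chi(LB)=\chi(B)$ wherever both are defined. The left side can jump only across the $|E|$ hyperplanes $\{(LB)_e=0\}$, so these are the coordinate hyperplanes. Hence $L$ permutes and rescales coordinates.

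We have $\chi=1$ exactly when $i$ beats everyone. Therefore $L$ permutes the forms $B_{ij}$, $j\neq i$, up to positive factors. After composing with a relabelling that fixes $i$, assume that it fixes each of them up to such a factor.

If $i$ loses only to $j$, then $\chi=0$ exactly when $j$ beats everyone. Indeed, if $i$ is outside the closed class, every member of that class beats $i$. So for each $j\ne i$, the map $L$ permutes the forms $B_{jk}$, $k\notin\{i,j\}$, up to positive factors. Applying this at both ends of each edge gives $\phi(B)_e=t_eB_e+b_e$ with $t_e>0$.

Now fix $e$. Send every other coordinate to $\pm\infty$ so that $i$ and the ends of $e$ beat all remaining agents. The map $\phi$ preserves these limits.

- If $e=\{i,j\}$ and $a=B_{ij}$, the limiting score is $\rho(a)/(\rho(a)+\rho(-a))$.
- If $e=\{j,k\}$ does not contain $i$, let $i$ beat $j$ and lose to $k$. With $a=B_{jk}$, the limiting score is $\big(2+(1+\rho(-a))/\rho(a)\big)^{-1}$.

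Both expressions are strictly increasing in $a$. Hence $t_eB_e+b_e=B_e$. ∎

### B.3. A criterion for uniqueness

Let $S$ be a nonempty list of scores $\pi_i(\alpha_lB)$, and let $\Phi=(M^\Omega,S(A))$. For $\kappa=(\kappa^1,\dots,\kappa^m)\in(\mathbb R^E)^m$, let $z_\kappa(B)$ be the corresponding list of derivatives $(\partial\pi_i)(\alpha_lB)\kappa^l$. Let $G_\kappa$ be $G$ with the extra column $(0,z_\kappa(B))$.

**Lemma 4.** *Suppose that:*

(a) *$\Phi$ locally determines $A$;*

(b) *for every $\kappa\ne0$, there is $(\theta,B)$ with $\operatorname{rank}G_\kappa(\theta,B)>\operatorname{rk}\Phi$;*

(c) *either every agent occurs in $S$, or $M^\Omega$ locally determines $A$.*

*Then $\Phi$ determines $A$ at almost every $\theta$.*

*Proof.* Let $\theta$ have $s$ coordinates, put $\delta=\operatorname{rk}\Phi$, and suppose the conclusion fails.

**Step 1: an analytic family of second solutions.** The set

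$$\{(\theta,\theta'):\Phi(\theta')=\Phi(\theta),\ A(\theta')\ne A(\theta)\}$$

is open in a real analytic set, so it is a countable union of analytic manifolds. Its projection to $\theta$ is not null. By Sard's theorem, this projection is a submersion somewhere on one of the manifolds. A local section gives an analytic map $g$ with $\Phi\circ g=\Phi$ and $A(g(\theta))\ne A(\theta)$.

Choose $\theta_0$ in its domain where $\partial\Phi$ has rank $\delta$. By the chain rule, the rank at $g(\theta_0)$ is also $\delta$. Near $g(\theta_0)$, take analytic coordinates $(u,v)\in\mathbb R^\delta\times\mathbb R^{s-\delta}$ in which $\Phi$ depends only on $u$. Then $u\circ g$ has rank $\delta$ at $\theta_0$.

Define $\theta'(\theta,\nu)$ by adding $\nu$ to the $v$-coordinate of $g(\theta)$. This map is a submersion near $(\theta_0,0)$. It satisfies $\Phi(\theta')=\Phi(\theta)$, while $A':=A(\theta')$ differs from $A:=A(\theta)$.

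**Step 2: the second solution is affine in the first.** Let $\mathcal K$ be the fraction field of analytic germs at $(\theta_0,0)$. Put $x=(\alpha_lA_e)_{l,e}$ and $x'=(\alpha_lA'_e)_{l,e}$, with entrywise exponentials $y$ and $y'$. Define

$$\Lambda=\{q\in\mathbb Q^{m|E|}:q\cdot x'\in\operatorname{span}_{\mathbb Q}(x)+\mathbb R\},\qquad K=\Lambda^\perp,\qquad k=\dim K .$$

We show that $k=0$.

Modulo constants, choose a rational basis of $a$ components of $x$, and extend it by $k$ components of $x'$. These remain independent together with the $s$ coordinates of $\beta\theta$ for all but countably many $\beta\in\mathbb R$. Fix such a $\beta$. Ax's theorem gives transcendence degree at least $(a+k+s)+s$. Discarding the $s$ exponentials of $\beta\theta$, we obtain

$$\operatorname{trdeg}_{\mathbb R}\mathbb R(\theta,y,x',y')\ge s+a+k.$$

The field $\mathcal K_0=\mathbb R(\theta,y)$ has transcendence degree at most $s+a$. So some $k$ components of $(x',y')$ are algebraically independent over $\mathcal K_0$.

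Let $D$ range over the derivations of $\mathcal K$ that vanish on $\mathcal K_0$. In characteristic zero, their values on algebraically independent elements can be prescribed freely. The pairs $(Dx',Dy'/y')$ therefore form a $\mathcal K$-vector space $\mathcal D$ of dimension at least $k$.

If $q\in\Lambda$, then $q\cdot x'$ lies in $\mathcal K_0$, and so does a positive integer power of $e^{q\cdot x'}$. Hence both $Dx'$ and $\eta:=Dy'/y'$ lie in $\mathcal K\otimes K$.

Now apply $D$ to $\Phi(\theta')=\Phi(\theta)$, whose right side has entries in $\mathcal K_0$. The payoffs on the left are polynomial in $\theta'$, and the scores are rational in $y'$. Thus $\partial M^\Omega(\theta')D\theta'=0$ and $z_\eta(A')=0$, where $z$ is extended $\mathcal K$-linearly. Since $Dx'=(\alpha_l\,\partial A(\theta')D\theta')_l$, it follows that

$$G(\theta',A')\,D\theta'=\big(0,\ z_{Dx'-\eta}(A')\big).\tag{3}$$

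Consider the linear map $\mathcal D\to\mathcal K\otimes K$ sending $(Dx',\eta)$ to $Dx'-\eta$. If this difference vanishes, (3) gives $\partial\Phi(\theta')D\theta'=0$. Since $\theta'$ is a submersion, ranks over $\mathcal K$ equal maximum ranks. So (a) gives $\partial A(\theta')D\theta'=0$, and $Dx'=\eta=0$. The map is therefore injective, and by dimension it is surjective.

For every $\kappa\in K$, equation (3) now shows that $G_\kappa(\theta',A')$ has rank at most $\delta$ on an open set of $\theta'$. Lemma 1 and (b) force $\kappa=0$. Hence $k=0$, which means that $A'=\phi(A)$ for an affine map $\phi$.

**Step 3: the affine map is the identity.** By Lemma 1, $S(\phi(B))=S(B)$ for all $B$. Lemma 3(b), after rescaling by $\alpha_l$, shows that $\phi$ is a relabelling that fixes every agent in $S$. If all agents occur, then $A'=A$, a contradiction.

Otherwise $M^\Omega$ locally determines $A$. Choose $(\theta,\nu)$ with $T_{\theta'}=0$ and all $A_e\ne0$. For an agent $j$, consider the vector field that scales row $j$ of both $U$ and $V$. It changes each entry of $M$ at a fixed multiple of that entry. It changes $A$ at rate $\Gamma_jA$, where $\Gamma_j$ keeps only row and column $j$.

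We obtain two tangent vectors at $\theta'$: this field at $\theta'$, and the image of this field at $\theta$ under $\theta\mapsto\theta'(\theta,\nu)$. They change $M^\Omega$ equally, because $M^\Omega(\theta')=M^\Omega(\theta)$. Since $T_{\theta'}=0$, they also change $A'$ equally:

$$\Gamma_j\phi(A)=\phi(\Gamma_jA).$$

Comparing supports shows that the relabelling fixes $j$. As $j$ was arbitrary, we again get $A'=A$. ∎

### B.4. Proof of Theorem 2

Apply Lemma 4 with $S=\Pi$. By Theorem 1, $\operatorname{rk}\Phi=\delta:=\operatorname{rk}(M^\Omega,A)$. So (a) and (c) hold, and it remains to check (b).

Choose $\theta$ at which all the maps $(M^\Omega,A^{F\setminus\{e\}})$ have Jacobian rank $\delta$. Every $P_{F\setminus\{e\}}$ is then injective on $T=T_\theta$. Thus $P_F$ is injective on $T$, and $P_FT$ contains no coordinate vector.

For a positive diagonal matrix $\Delta$, replacing $\theta$ by $\Delta\theta=(\Delta U,\Delta V)$ replaces $M$ by $\Delta M\Delta$. This preserves the ranks above and replaces $T$ by $\Delta T\Delta$.

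The subspace $\bigcap_\Delta P_F(\Delta T\Delta)$ is invariant under all these scalings. A generic scaling multiplies distinct edges by distinct numbers $\Delta_{ii}\Delta_{jj}$, so this subspace is spanned by coordinate vectors. It is therefore zero. Finitely many of the spaces, say $T_a=\Delta_aT\Delta_a$ for $a=1,\dots,q$, already give a zero intersection.

It follows that $X=P_F$ has the property

$$t_a\in T_a\text{ for all }a,\quad Xt_1=\dots=Xt_q\quad\Longrightarrow\quad t_1=\dots=t_q=0.\tag{4}$$

This asserts injectivity of a linear map, so it is an open condition on $X$. By Lemma 2(b), it holds for $H_\tau\partial\Pi(B_\tau)$ when $\tau$ is large, and hence for $\partial\Pi(B_\tau)$. So it holds for $\partial\Pi(B)$ on a nonempty open set of $B$.

For these $B$, the map $\partial\Pi(B)$ is injective on each $T_a$, and $G(\Delta_a\theta,B)$ has rank $\delta$. Suppose $G_\kappa$ has rank at most $\delta$ everywhere. Then $z_\kappa(B)\in\partial\Pi(B)T_a$ for every $a$, and (4) gives $z_\kappa(B)=0$. By analyticity this holds for all $B$. Lemma 3(a) gives $\kappa=0$, which proves (b). ∎

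### B.5. Proof of Theorem 3

Let $W=[U\ V]$ have rank $r$ and rows $w_1,\dots,w_n$. The image of $\partial A$ is

$$T=\{XW^\top-WX^\top:X\in\mathbb R^{n\times r}\}.$$

The matrices $X$ that give zero are exactly $WH$ with $H$ symmetric. Hence $\operatorname{rk}A=\dim T=d$. Since $\operatorname{rk}\Pi(A)\le m(n-1)$, part 1 follows.

**A redundant graph.** Let $F$ join each of the *hubs* $1,\dots,r-1$ to every other vertex, and place a cycle on the *rim* $r,\dots,n$. The cycle has length at least three. Let the hub rows of $W$ be the first $r-1$ standard basis vectors. On the rim take $w_i=(\zeta_i,1)$, with generic $\zeta_i\in\mathbb R^{r-1}$. Any $r$ rows of $W$ are then independent.

After deleting the edge $\{r,n\}$, vertex $j$ has $\min(j-1,r)$ earlier neighbours. This accounts for $d$ edges. By choosing the rows of $X$ in order, we can give $XW^\top-WX^\top$ arbitrary values on these edges. Thus $|F|=d+1$, the map $P_F$ is injective on $T$, and $P_FT$ is a hyperplane.

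Define an antisymmetric matrix $\omega$ supported on $F$ by

$$\omega_{i,i+1}=1,\qquad \omega_{ih}=\zeta_{i-1,h}-\zeta_{i+1,h},\qquad \omega_{hg}=\sum_i(\zeta_{i,h}\zeta_{i+1,g}-\zeta_{i+1,h}\zeta_{i,g}),$$

where $i$ runs cyclically over the rim and $h,g$ are hubs. Substitution gives $\omega W=0$, so $\omega$ is normal to $P_FT$. For generic $\zeta$, it is nonzero on every edge of $F$. The hyperplane therefore contains no coordinate vector, and $\operatorname{rk}A^{F\setminus\{e\}}=d$ for every $e$.

**Counting forests.** Every proper vertex subset can be ordered so that each vertex has at most $r$ earlier neighbours. List its hubs first and then follow the rim, starting just after a missing rim vertex if there is one. If no rim vertex is missing, there are at most $r-2$ hubs, and the bound still holds.

A proper subset of size $k$ therefore spans at most

$$\sum_{t=1}^{k-1}\min(t,r)\le\frac{k-1}{n-1}\,d$$

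edges, since the summands are nondecreasing.

By Nash-Williams' theorem, $F$ minus an edge belongs to $\mathcal F_m$ when $m(n-1)\ge d$. The graph $F$ itself belongs to $\mathcal F_m$ when $m(n-1)>d$. Theorem 1 now gives part 2, and Theorem 2 gives the uniqueness in part 3.

**Noise.** Almost every $M$ has rank exactly $r$. Near it, the model is a $d$-dimensional manifold on which $M'\mapsto\Pi(2M')$ is an immersion, by part 2. So

$$\|M'-M\|_{\max}\le C_0\|\Pi(2M')-\Pi(2M)\|_\infty$$

for nearby $M'$. Uniqueness and compactness extend this to the whole feasible set of Algorithm 2, with a larger $C_0$. Finally, $M$ is feasible, so $\|\Pi(2\overline M)-\Pi(2M)\|_\infty\le2\|\widehat\Pi-\Pi(2M)\|_\infty$. ∎

### B.6. Proof of Theorem 4

Clearly 3 implies 2, and 2 implies 1. There are finitely many pairs $(\Omega,i)$, so it suffices to prove that 1 implies 3 almost everywhere for a fixed pair. Take $m=1$ and $S(B)=\pi_i(\alpha B)$.

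Suppose first that $M^\Omega$ does not locally determine $A$. Choose $\theta$ with $\partial M^\Omega$ of maximum rank and $T_\theta\ne0$. By Lemma 3(a), $\partial S(B)T_\theta\ne0$ for some $B$. Equation (2) and Lemma 1 give $\operatorname{rk}(M^\Omega,S(A))>\operatorname{rk}M^\Omega$. Thus statement 1 fails almost everywhere.

Suppose instead that $M^\Omega$ locally determines $A$. Then conditions (a) and (c) of Lemma 4 hold, and $\operatorname{rk}\Phi=\operatorname{rk}M^\Omega$. For $\kappa\ne0$, Lemma 3(a) supplies $B$ with $z_\kappa(B)\ne0$. Wherever $\partial M^\Omega$ has maximum rank, $G_\kappa(\theta,B)$ then has rank $\operatorname{rk}M^\Omega+1$, so (b) holds too.

By Lemma 4, the entries together with the single score determine $A$ almost everywhere. At any such $\theta$, if the entries determine the score, they determine $A$. ∎
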